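\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.25cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ib}{\mathbf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Sec}{\overline{\Sigma}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hess}{Hess}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
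\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}
\begin{frontmatter}

\title{A globally convergent Newton method for the complex symmetric tensor
approximation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Symmetric Tensor Approximation problem (STA), one looks for a sum of $r$
powers of linear forms close to a given homogeneous polynomial. Khouja, Khalil
and Mourrain analyzed a Newton trust-region method for this problem, assuming
that every tensor of border rank at most $r$ which fits the data as well as the
initial point is non-defective. We remove this assumption for generic complex
tensors, by adding to the objective function a vanishing proximal term with a
generic center.

We first prove that the approximate second order critical points of the
regularized problems form a bounded set, and that all their limits are
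non-degenerate local best approximations. Diverging components, defective
decompositions and degenerate saddle points are thus excluded together.

We deduce a Newton trust-region method which converges from every initial point
to a local minimum, with a quadratic final rate, for every order, dimension and
rank. From the generic rank on, it converges to an exact Waring decomposition.
The results hold for every homogeneous polynomial parametrization over the
complex numbers. Over the real numbers they fail on an open set of tensors.
\end{abstract}

\begin{keyword}
symmetric tensor decomposition\sep Newton method\sep trust region method\sep
global convergence\sep complex optimization\sep secant variety\sep
Puiseux series.

\MSC 15A69\sep 14N07\sep 14P10\sep 65K10\sep 90C26
\end{keyword}
\end{frontmatter}

\section{Introduction}

We identify the complex symmetric tensors of order $d\ge3$ and dimension
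$n\ge2$ with the space $\C[\x]_d$ of forms of degree $d$ in
$\x=(x_1,\dots,x_n)$. The tensors of symmetric rank at most $r$ are the image
$\Sigma_r$ of the map
\begin{equation}\label{eq:psir}
\psi_r:\C^{n\times r}\to\C[\x]_d,\qquad
[v_i]_{1\le i\le r}\mapsto\sum_{i=1}^r(v_i^t\x)^d .
\end{equation}
The closure $\Sec_r$ is a secant variety of the Veronese variety, and the least
$r$ for which it fills $\C[\x]_d$ is the generic rank $r_g$. A tensor
$\psi_r(y)$ is \emph{non-defective} if $D\psi_r(y)$ has rank $nr$; such tensors
form the set $\Sigma_r^{\mathrm{reg}}$. Given $\bp\in\C[\x]_d$, the Symmetric
Tensor Approximation problem is
\[
\text{(STA)}\qquad\min_{y\in\C^{n\times r}}f(y),\qquad
f(y)=\tfrac12\|\psi_r(y)-\bp\|_d^2,
\]
where $\|\cdot\|_d$ is the apolar norm.

A descent method for this problem meets two obstacles. The sublevel sets of $f$
are in general unbounded, so that rank-one terms can diverge while cancelling
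each other \cite{dSL,CGLM}. Moreover, for every $\bp$ the function $f$ has
second order critical points at which the Jacobian loses rank, and which need
not be local minima (see example~\ref{ex:anchor}).

Khouja, Khalil and Mourrain \cite{KKM} introduced a Riemannian Newton method
with trust region for (STA), called RNE-N-TR. Their convergence result
\cite[Subsection 4.3]{KKM} states that it converges to a local minimum if the
closed ball $B_0$ centered at $\bp$ and passing through the initial tensor
satisfies
\begin{equation}\label{eq:hyp}
B_0\cap\Sec_r\subset\Sigma_r^{\mathrm{reg}}.
\end{equation}
This hypothesis rules out both obstacles from the start, and it requires a good
initial point. In \cite{KKM} this point is supplied by an algebraic method which
applies to small ranks. Global convergence is not treated there, and initial
points for higher ranks, as well as other families of tensors, are left for
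future work.

For real multilinear tensors, Breiding and Vannieuwenhoven \cite{BV} use
restarts to move a Riemannian Gauss--Newton iteration away from ill-conditioned
decompositions. A regularized Newton method has recently been developed by
Tuller, Ballard, Al Daas and Gould \cite{TBAG}, who leave open the rate of
convergence of their normalized iteration. Tikhonov terms and norm constraints
are established remedies for slow convergence and diverging components, see
e.g.\ \cite{NDK,PTC}. They keep the factors bounded for a fixed value of the
parameter, but the difficulty returns when the regularization is removed.

Several results are known for generic data. Generic semialgebraic problems have
finitely many critical points, all well behaved \cite{DIL}, and perturbed first
order methods converge to their local minimizers provided that the iterates are
bounded \cite{DDJ}. For least squares problems over a smooth variety, Hu and Ye
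\cite{HY} prove that the critical points generically avoid a given subvariety,
under dimension conditions on a stratification. They deduce linear convergence
for partially orthogonal approximations. For (STA) the critical points never
avoid the defective locus. More generally, Levin, Kileel and Boumal \cite{LKB}
show that second order critical points of tensor factorizations need not map to
stationary points, so that a guarantee has to exploit the cost function.

The closest result to ours is due to Qi, Micha{\l}ek and Lim \cite{QML}. They
prove that the point of an irreducible complex variety nearest to a general
point avoids any prescribed proper subvariety. Hence a generic complex tensor
has a best rank-$r$ approximation. Their theorem concerns the global minimizer,
and does not control the points which a local method can reach.

\subsection{Contributions}
We fix a point $q\in\C^{n\times r}$, the \emph{anchor}, which may be the initial
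point, and we consider
\[
f_\lambda(y)=f(y)+\tfrac{\lambda}{2}\|y-q\|^2,\qquad 0<\lambda\le1 .
\]
We call $y$ \emph{$\lambda$-stable} if it satisfies the first and second order
optimality conditions for $f_\lambda$ up to an error $\lambda^2$. A trust-region
method finds such a point from any initial point.

Our first result (proposition~\ref{prop:landscape}) is that, for generic
$(\bp,q)$, the $\lambda$-stable points are bounded uniformly in $\lambda$, and
that each of their limits as $\lambda\to0$ gives a smooth point of $\Sec_r$ at
which the squared distance to $\bp$ has a non-degenerate local minimum. For
tensor approximation, this extends the existence theorem of \cite{QML} from
global minimizers to all the points at which a second order method can stop.

Our main result (theorem~\ref{thm:main} and corollary~\ref{cor:sta}) is the
following. \emph{For all $n,d,r$, for all $(\bp,q)$ outside a real algebraic
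hypersurface, and for every initial point, algorithm~\ref{alg} converges
quadratically to a local minimum of $f$. For $r<r_g$, the limit is a
non-defective tensor whenever $\Sigma_r^{\mathrm{reg}}$ is not empty. For
$r\ge r_g$, it is an exact decomposition of $\bp$.} Neither \eqref{eq:hyp} nor
the boundedness of the iterates is assumed. The theorem also covers
non-symmetric, partially symmetric and skew-symmetric tensors. We show in
addition that the unmodified iteration RNE-N-TR converges quadratically to a
local minimum from every $\lambda$-stable point with small $\lambda$, and we
bound the number of iterations for a random perturbation of an arbitrary tensor.
The genericity conditions cannot be dropped, and the statement is false for
RNE-N-TR alone, even under \eqref{eq:hyp} (section~\ref{sec:examples}).

Some of the ingredients are classical. The equation
$\nabla f(y)+\lambda(y-q)=0$ with a random $q$ is the probability-one homotopy
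of Chow, Mallet-Paret and Yorke \cite{CMY}, whose use requires an a priori bound
on the path. We do not track paths; for the computation of exact decompositions
by path tracking, see \cite{HOOS}. The comparison of the curvatures in the
directions $\xi$ and $\ib\xi$ is the argument of Andreotti and Frankel
\cite{AF}, \cite[\S7]{Milnor}, and the rotation of the parameter of a complex
arc is used in \cite{QML}. The trust-region scheme is standard \cite{CGT}, and
our switching test is of Newton--Kantorovich type. The new steps are
propositions~\ref{prop:bounded} and~\ref{prop:avoid}, in which the
Andreotti--Frankel identity is combined with the derivatives of a family of
stable points with respect to the data.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the notation and collects preliminary lemmas.
Section~\ref{sec:stable} studies the stable points. We prove their boundedness
in subsection~\ref{ss:bounded} and describe their limits in
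subsection~\ref{ss:limits}. In section~\ref{sec:newton} we present the algorithm
and prove its convergence. Section~\ref{sec:examples} discusses the hypotheses
on examples, and section~\ref{sec:conclusion} concludes. The proof of a lemma on
Puiseux expansions is deferred to \ref{app}.

\section{Notation and preliminaries}\label{sec:prelim}

The apolar norm of
$\bp=\sum_{|\alpha|=d}\binom d\alpha p_\alpha\x^\alpha$ is given by
$\|\bp\|_d^2=\sum_{|\alpha|=d}\binom d\alpha|p_\alpha|^2$. It equals the
Frobenius norm of the associated tensor. An orthonormal basis identifies
$\C[\x]_d$ with $\C^N$, $N=\binom{n+d-1}{d}$.

The proofs use no special property of $\psi_r$. Throughout the paper,
\[
\psi:\C^m\to\C^N
\]
is a non-zero polynomial map, homogeneous of degree $d\ge2$, and
$J(y)=D\psi(y)$. The Zariski closure $X$ of its image is irreducible, and its
complex dimension $s$ is the maximal rank of $J$. For $\psi=\psi_r$ and $d\ge3$,
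we have $m=nr$ and $X=\Sec_r$, and the Alexander--Hirschowitz theorem \cite{AH}
gives $s=\min(nr,N)$, except that $s=N-1$ when
\begin{equation}\label{eq:exc}
(d,n,r)\in\{(3,5,7),\ (4,3,5),\ (4,4,9),\ (4,5,14)\}.
\end{equation}

We regard $\C^m$ and $\C^N$ as real Euclidean spaces. The bracket
$\ip{\cdot,\cdot}$ denotes the \emph{real part} of the Hermitian product, and
gradients and Hessians refer to it. The imaginary unit is $\ib$, and $J^*$ is
the adjoint of $J$. For $\bp\in\C^N$, $q\in\C^m$ and $\lambda\ge0$, we set
\[
\phi(\bz)=\tfrac12\|\bz-\bp\|^2,\qquad f=\phi\circ\psi,\qquad
f_\lambda(y)=f(y)+\tfrac\lambda2\|y-q\|^2,\qquad H_\lambda=\nabla^2f_\lambda .
\]
Then $H_\lambda(y)$ is a symmetric $\R$-linear operator, and
\begin{align}
\nabla f_\lambda(y)&=J(y)^*(\psi(y)-\bp)+\lambda(y-q),\label{eq:grad}\\
\ip{H_\lambda(y)\xi,\xi}&=\|J(y)\xi\|^2+\lambda\|\xi\|^2
+\ip{\psi(y)-\bp,D^2\psi(y)[\xi,\xi]}.\label{eq:hess}
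\end{align}

\begin{lemma}\label{lem:AF}
For all $y,\xi\in\C^m$ and $\lambda\ge0$,
\[
\ip{H_\lambda(y)\xi,\xi}+\ip{H_\lambda(y)(\ib\xi),\ib\xi}
=2\|J(y)\xi\|^2+2\lambda\|\xi\|^2 .
\]
\end{lemma}
\begin{proof}
The map $J(y)$ is $\C$-linear and $D^2\psi(y)$ is $\C$-bilinear. Replacing $\xi$
by $\ib\xi$ in \eqref{eq:hess} preserves the first two terms and changes the
sign of the third.
\end{proof}

A property holds for \emph{generic} points of a real or complex vector space if
it holds outside the zero set of a non-zero real polynomial in the real
coordinates. It then holds on a dense open set of full measure. We use the
following facts of real algebraic geometry \cite{BCR,vdD}.
\begin{itemize}
\item A set defined by a first order formula from semialgebraic sets is
semialgebraic.
\item A semialgebraic set with empty interior lies in the zero set of a non-zero
polynomial. In particular, the graph of a semialgebraic function does.
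\item A semialgebraic family of non-empty sets has a semialgebraic selection.
\item A semialgebraic map is continuous outside the zero set of a non-zero
polynomial. A semialgebraic function of one variable has one-sided limits in
$[-\infty,+\infty]$.
\end{itemize}

We fix a closed algebraic subset $Y\subsetneq X$ which contains the singular
locus of $X$. It is otherwise arbitrary, and represents the tensors to be
avoided.

\begin{definition}\label{def:regular}
A point $y\in\C^m$ is a \emph{regular minimizer} if $\rank J(y)=s$,
$\psi(y)\notin Y$, $\nabla f(y)=0$, and $\nabla^2f(y)$ is positive semidefinite
with kernel $\ker J(y)$.
\end{definition}

If $\rank J(y)=s$, the rank of $J$ is constant near $y$. Thus $\psi$ maps a
neighborhood of $y$ submersively onto an $s$-dimensional complex submanifold
$X'$ of $\C^N$. This manifold is contained in $X$, and it agrees with $X$ near
$\psi(y)$ if $\psi(y)\notin Y$. The point $y$ is critical for $f$ if and only if
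$\psi(y)$ is critical for $\phi|_{X'}$, and in this case
\begin{equation}\label{eq:pullback}
\ip{\nabla^2f(y)\xi,\xi}=\Hess(\phi|_{X'})(\psi(y))[J(y)\xi,J(y)\xi].
\end{equation}
Hence, if $y$ is a regular minimizer, $\psi(y)$ is a smooth point of $X$ and a
local minimum of $\phi|_X$ with positive definite Hessian. In particular, $y$ is
a local minimum of $f$.

\begin{lemma}\label{lem:morse}
For generic $\bp$, every $y$ such that $\rank J(y)=s$, $\nabla f(y)=0$ and
$\nabla^2f(y)\succeq0$ is a regular minimizer.
\end{lemma}
\begin{proof}
Cover $\{\rank J=s\}$ by countably many open sets, each mapped submersively onto
a manifold $X_j$ as above. The normal bundle of $X_j$ has real dimension $2N$.
Let $\pi_j(\bz,\nu)=\bz+\nu$ be its endpoint map. A point $\bz$ is critical for
$\phi|_{X_j}$ if and only if $\bp-\bz$ is normal to $X_j$ at $\bz$. It is
degenerate if and only if $(\bz,\bp-\bz)$ is a critical point of $\pi_j$
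\cite[\S6]{Milnor}. The critical values of $\pi_j$ form a null set by Sard's
theorem. Since $\dim Y<s$, the part of the normal bundle over $X_j\cap Y$ is a
null set, and so is its image by $\pi_j$.

Thus, for almost every $\bp$, the critical points of all the functions
$\phi|_{X_j}$ are non-degenerate and lie outside $Y$. For these $\bp$ the
statement follows from \eqref{eq:pullback}. The set of $\bp$ for which it fails
is semialgebraic and null, so it has empty interior.
\end{proof}

We will need arcs which depend analytically on the data. Let $U\subset\R^\ell$
be an open ball and $t_0>0$. For an integer $j$, we denote by $t^j\cO$ the set
of scalar or vector valued functions on $U\times(0,t_0)$ of the form
$t^jw(a,t)$, with $w$ real analytic on $U\times(-t_0,t_0)$. We call these
functions \emph{Laurent families}. Sums and products of Laurent families are
Laurent families. By expanding in powers of $t$, we see that:
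\begin{itemize}
\item[(L1)] if a Laurent family is $O(t^j)$ as $t\to0^+$ for each $a\in U$, then
it belongs to $t^j\cO$;
\item[(L2)] the derivatives with respect to $a$ and the operator
$\theta=t\,\partial_t$ preserve $t^j\cO$, and $\theta\cO\subset t\cO$.
\end{itemize}
The next lemma combines curve selection with the Puiseux theorem with parameters
(cf.\ \cite{Paw}). A proof is given in \ref{app}.

\begin{lemma}\label{lem:arc}
Let $\cA_{a,\lambda}\subset\C^m$, $(a,\lambda)\in\R^\ell\times(0,1]$, be a
semialgebraic family of non-empty sets, and let $\omega:\C^m\to[0,\infty)$ be
semialgebraic. Let $\cB$ be the set of $a$ for which there are $\lambda_j\to0$
and $y_j\in\cA_{a,\lambda_j}$ with $\omega(y_j)\to0$. Then $\cB$ is
semialgebraic. If it has non-empty interior, there are an open ball
$U\subset\cB$, an integer $e\ge1$ and a Laurent family $y$ on some
$U\times(0,t_0)$ such that
\[
y(a,t)\in\cA_{a,t^e}\qquad\text{and}\qquad
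\lim_{t\to0^+}\omega(y(a,t))=0\quad\text{for each }a\in U .
\]
\end{lemma}

\section{The set of stable points}\label{sec:stable}

\begin{definition}\label{def:stable}
Let $0<\lambda\le1$. A point $y\in\C^m$ is \emph{$\lambda$-stable} for $(\bp,q)$
if
\[
\|\nabla f_\lambda(y)\|\le\lambda^2\qquad\text{and}\qquad
H_\lambda(y)\succeq-\lambda^2I .
\]
We denote by $S_\lambda(\bp,q)$ the set of these points, and we put
$S(\bp,q)=\bigcup_{0<\lambda\le1}S_\lambda(\bp,q)$. We denote by $\cL(\bp,q)$
the set of limits of convergent sequences $y_j\in S_{\lambda_j}(\bp,q)$ with
$\lambda_j\to0$.
\end{definition}

The sets $S_\lambda(\bp,q)$ form a semialgebraic family. They are not empty,
since they contain the global minimizers of the coercive function $f_\lambda$.
The set $\cL(\bp,q)$ is closed.

\begin{lemma}\label{lem:apriori}
If $y\in S_\lambda(\bp,q)$, then
$d\|\psi(y)\|^2+\lambda\|y\|^2\le d\|\bp\|^2+(\|q\|+1)^2$.
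\end{lemma}
\begin{proof}
By Euler's identity $J(y)y=d\,\psi(y)$ and by \eqref{eq:grad},
\begin{align*}
d\|\psi(y)\|^2+\lambda\|y\|^2
&=d\ip{\bp,\psi(y)}+\lambda\ip{q,y}+\ip{\nabla f_\lambda(y),y}\\
&\le d\|\bp\|\,\|\psi(y)\|+\lambda(\|q\|+1)\|y\|.
\end{align*}
We conclude with the inequality $2ab\le a^2+b^2$ and $\lambda\le1$.
\end{proof}

\subsection{Boundedness of the stable points}\label{ss:bounded}

Lemma~\ref{lem:apriori} allows a growth of order $\lambda^{-1/2}$. We show that
generically there is no growth at all. If an arc of stable points went to
infinity, the product of its velocity by $\ib$ would be a direction of negative
curvature. The anchor is arbitrary here, so that the usual Tikhonov
regularization $q=0$ is included.

\begin{proposition}\label{prop:bounded}
Let $q\in\C^m$. For generic $\bp$, the set $S(\bp,q)$ is bounded.
\end{proposition}
\begin{proof}
We apply lemma~\ref{lem:arc} with $a=\bp$, $\cA_{a,\lambda}=S_\lambda(\bp,q)$
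and $\omega(y)=(1+\|y\|)^{-1}$. By lemma~\ref{lem:apriori}, $\cB$ is exactly the
set of $\bp$ for which $S(\bp,q)$ is unbounded. Suppose that it has non-empty
interior. We obtain a Laurent family $y(\bp,t)$ of $\lambda$-stable points, with
$\lambda=t^e$, such that $\|y\|\to\infty$ as $t\to0^+$.

Let $k$ be the least integer with $y\in t^{-k}\cO$. Then $k\ge1$ and, after
shrinking $U$,
\[
y=t^{-k}\big(c+O(t)\big),\qquad \xi:=\theta y=-k\,t^{-k}\big(c+O(t)\big),
\]
where $c=c(\bp)$ does not vanish on $U$. We write $J=J(y)$, $H=H_\lambda(y)$,
$l=e-2k$ and
\begin{equation}\label{eq:gamma}
\gamma=\nabla f_\lambda(y)=J^*(\psi(y)-\bp)+\lambda(y-q).
\end{equation}
Since $\|\gamma\|\le t^{2e}$, properties (L1) and (L2) show that $\gamma$,
$\theta\gamma$ and the derivatives of $\gamma$ with respect to $\bp$ belong to
$t^{2e}\cO$. The estimates below are for a fixed $\bp\in U$ and $t\to0^+$.

We first show that $l\ge1$. The Laurent family $g=f_\lambda(y)$ is bounded by
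lemma~\ref{lem:apriori}. Hence $g\in\cO$ and $\theta g=O(t)$. On the other hand,
as $\theta\lambda=e\lambda$ and $2e-k\ge l+1$,
\[
\theta g=\tfrac e2\lambda\|y-q\|^2+\ip{\gamma,\xi}
=\tfrac e2\|c\|^2t^l+O(t^{l+1}).
\]
This gives $l\ge1$.

Next we compute the curvature in the direction $\xi$. Applying $\theta$ to
\eqref{eq:gamma}, we get
\begin{equation}\label{eq:Hxi}
H\xi=\theta\gamma-e\lambda(y-q)=-e\,t^{e-k}\big(c+O(t)\big),
\qquad
\ip{H\xi,\xi}=ek\|c\|^2t^l+O(t^{l+1}).
\end{equation}

We now use that the family is defined on an open set of tensors. Let
$\partial_\bh$ be the derivative with respect to $\bp$ in the direction
$\bh\in\C^N$. Applying it to \eqref{eq:gamma} gives
$\partial_\bh\gamma=H\,\partial_\bh y-J^*\bh$. By (L2), we have
$\partial_\bh y=O(t^{-k})$. As $H$ is symmetric, \eqref{eq:Hxi} yields
\[
\ip{J\xi,\bh}=\ip{H\xi,\partial_\bh y}-\ip{\xi,\partial_\bh\gamma}
=O(t^{e-2k})+O(t^{2e-k})=O(t^l).
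\]
Letting $\bh$ run through a real basis of $\C^N$ and using $l\ge1$, we obtain
\begin{equation}\label{eq:Jxi}
\|J\xi\|^2=O(t^{2l})=O(t^{l+1}).
\end{equation}

Finally, $\lambda\|\xi\|^2=k^2\|c\|^2t^l+O(t^{l+1})$. Lemma~\ref{lem:AF},
\eqref{eq:Hxi} and \eqref{eq:Jxi} give
\[
\ip{H(\ib\xi),\ib\xi}=(2k^2-ek)\|c\|^2t^l+O(t^{l+1})
=-kl\,\|c\|^2t^l+O(t^{l+1}).
\]
By stability, the left side is at least $-\lambda^2\|\xi\|^2$, which is
$O(t^{l+e})$. Since $kl\|c\|^2>0$, this is a contradiction for small $t$. Thus
$\cB$ has empty interior.
\end{proof}

The set of pairs $(\bp,q)$ for which $S(\bp,q)$ is unbounded is semialgebraic.
By the proposition, its slices with fixed $q$ have empty interior, so that it
has empty interior too. Hence $S(\bp,q)$ is bounded for generic $(\bp,q)$.

\subsection{Limits of the stable points}\label{ss:limits}

We now let the anchor vary. Lemma~\ref{lem:AF} turns the lower bound on the
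Hessian at a stable point into an upper bound. Because of this upper bound, a
stable point has to move in all directions when the data move, and this remains
true in the limit $\lambda\to0$.

\begin{proposition}\label{prop:avoid}
Let $Z\subset\C^m$ be a non-empty closed semialgebraic set with empty interior.
For generic $(\bp,q)$, we have $\cL(\bp,q)\cap Z=\emptyset$.
\end{proposition}
\begin{proof}
We apply lemma~\ref{lem:arc} with $a=(\bp,q)$, $\cA_{a,\lambda}=S_\lambda(a)$
and $\omega=\mathrm{dist}(\cdot,Z)$. It suffices to show that $\cB$ has empty
interior. Otherwise, we obtain a Laurent family $y(a,t)$ of $\lambda$-stable
points, $\lambda=t^e$, whose distance to $Z$ tends to zero. After shrinking $U$,
the set $S(a)$ is bounded for each $a\in U$. By (L1), $y\in\cO$. Thus
$y^0(a)=y(a,0)$ is an analytic map from $U$ to $\C^m$ with values in $Z$. We are
going to prove that it is a submersion, which is impossible since $Z$ has empty
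interior.

Fix $a\in U$. We keep the notation $J,H,\gamma$ of \eqref{eq:gamma}, and we have
again $\gamma\in t^{2e}\cO$. We put
\[
G=J^*J+\lambda I,\qquad\|\xi\|_G^2=\ip{G\xi,\xi},\qquad\tilde H=H+\lambda^2I .
\]
By stability, $\tilde H\succeq0$. By lemma~\ref{lem:AF} and
$\lambda^2\le\lambda$,
\begin{equation}\label{eq:upper}
0\le\ip{\tilde H\xi,\xi}\le\ip{\tilde H\xi,\xi}+\ip{\tilde H(\ib\xi),\ib\xi}
=2\|\xi\|_G^2+2\lambda^2\|\xi\|^2\le4\|\xi\|_G^2 .
\end{equation}
The derivative of \eqref{eq:gamma} with respect to $a$ in the direction
$(\bh,u)\in\C^N\times\C^m$ reads
\begin{equation}\label{eq:diffa}
H\,D_ay[\bh,u]=J^*\bh+\lambda u+D_a\gamma[\bh,u].
\end{equation}
Consider the $\R$-linear endomorphism $A_t$ of $\C^m$ defined by
\[
A_t\,\xi=D_ay(a,t)\,[J\xi,\xi].
\]
Since $y\in\cO$, both $J$ and $A_t$ are continuous at $t=0$. By
\eqref{eq:diffa} and (L2), we have $\tilde HA_t=G+O(\lambda^2)$ in operator
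norm. As $G\succeq\lambda I$, it follows that for small $t>0$ and all $\xi$,
\[
\tfrac12\|\xi\|_G^2\le\ip{\tilde HA_t\xi,\xi}\le4\,\|A_t\xi\|_G\,\|\xi\|_G .
\]
The second inequality is the Cauchy--Schwarz inequality for the semidefinite
form $\tilde H$, followed by \eqref{eq:upper}. So all the singular values of
$G^{1/2}A_tG^{-1/2}$ are at least $1/8$, and
\[
|\det A_t|=|\det(G^{1/2}A_tG^{-1/2})|\ge8^{-2m}.
\]
This bound does not involve $G$, which may degenerate as $t\to0$. By continuity,
$A_0$ is invertible. Its image is contained in that of $D_ay^0(a)$, which is
therefore surjective.
\end{proof}

\begin{proposition}\label{prop:landscape}
For generic $(\bp,q)$, the set $S(\bp,q)$ is bounded, and $\cL(\bp,q)$ is a
non-empty compact set of regular minimizers.
\end{proposition}
\begin{proof}
The boundedness was proved in subsection~\ref{ss:bounded}. It implies that
$\cL(\bp,q)$ is non-empty and compact. Passing to the limit in
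definition~\ref{def:stable}, every $y\in\cL(\bp,q)$ satisfies $\nabla f(y)=0$
and $\nabla^2f(y)\succeq0$. The set $Z=\{\rank J<s\}$ is a proper algebraic
subset of $\C^m$ containing $0$. By proposition~\ref{prop:avoid}, we have
$\rank J(y)=s$, and lemma~\ref{lem:morse} applies.
\end{proof}

\begin{remark}
A limit of global minimizers of $f_\lambda$ as $\lambda\to0$ is a global
minimizer of $f$. Applied to these particular stable points,
proposition~\ref{prop:landscape} gives back the generic existence of best
rank-$r$ approximations proved in \cite{QML}.
\end{remark}

\section{Newton optimization for the STA problem}\label{sec:newton}

The method computes $\lambda$-stable points for $\lambda=1,\frac12,\frac14,\dots$,
until a test certifies that Newton's iteration for $f$ itself converges. For
$\psi=\psi_r$, the gradient and the Hessian of $f$ are given by the formulas of
\cite[Subsection 4.1.1]{KKM} for the derivatives with respect to the vectors
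$v_i$, with all the weights equal to $1$.

\subsection{The trust-region scheme}\label{ss:tr}

Fix $\lambda\in(0,1]$. At a point $y$ which is not $\lambda$-stable, with a
radius $\Delta\in(0,1]$, we consider the model
\[
m_y(\eta)=f_\lambda(y)+\ip{\nabla f_\lambda(y),\eta}
+\tfrac12\ip{H_\lambda(y)\eta,\eta}.
\]
Let $u$ be a unit eigenvector for the least eigenvalue of $H_\lambda(y)$. We
choose any $\eta$ with $\|\eta\|\le\Delta$ such that $m_y(\eta)\le m_y(\eta')$
for all real multiples $\eta'$ of $\nabla f_\lambda(y)$ or of $u$ with
$\|\eta'\|\le\Delta$. The minimizer of $m_y$ on the ball of radius $\Delta$ is
one such choice. If
\[
\rho=\frac{f_\lambda(y)-f_\lambda(y+\eta)}{m_y(0)-m_y(\eta)}\ge\frac15,
\]
the step is accepted and $(y,\Delta)$ becomes $(y+\eta,\min(2\Delta,1))$.
Otherwise it is rejected and $(y,\Delta)$ becomes $(y,\Delta/2)$. The following
estimate is of a standard kind \cite{CGT}.

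\begin{lemma}\label{lem:tr}
Let $K\ge1$ bound the norms of $D^2f_\lambda$ and $D^3f_\lambda$ at all points
within distance $1$ of the compact set $\{f_\lambda\le f_\lambda(y)\}$. Started
at $y$ with $\Delta=1$, the scheme reaches a $\lambda$-stable point, without
increasing $f_\lambda$, in at most
$80K^5\lambda^{-12}f_\lambda(y)+\log_2(2K^2\lambda^{-4})$ steps.
\end{lemma}
\begin{proof}
Put $\epsilon=\lambda^2$. If the gradient has norm larger than $\epsilon$, a
steepest descent step of length $\epsilon\Delta/K$ decreases the model by at
least $\epsilon^2\Delta/(2K)$. If the least eigenvalue of the Hessian is less
than $-\epsilon$, one of the steps $\pm\Delta u$ decreases it by at least
$\epsilon\Delta^2/2$. In both cases, the decrease predicted for $\eta$ is at
least $\epsilon^2\Delta^2/(2K)$.

The error of the model is at most $K\Delta^3/6$. Hence the step is accepted when
$\Delta\le\epsilon^2/K^2$, and we always have $\Delta\ge\epsilon^2/(2K^2)$. Each
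accepted step thus decreases the non-negative function $f_\lambda$ by at least
$\epsilon^6/(40K^5)$. By the lower bound on $\Delta$, the number of rejected
steps exceeds the number of accepted steps by at most $\log_2(2K^2/\epsilon^2)$.
\end{proof}

\subsection{Switching to the Newton iteration}\label{ss:test}

Write $\psi(y)=\Psi(y,\dots,y)$ with $\Psi$ symmetric and $d$-linear, and let
$c_\psi$ be an upper bound for the norm of $\Psi$. For $\psi_r$ we can take
$c_\psi=1$. Indeed, the apolar norm of a product of linear forms is at most the
product of their norms, and the sum over the $r$ terms is bounded by the
Cauchy--Schwarz inequality. We put
\[
M(y)=c_\psi(1+\|y\|)^d,\qquad L(y)=4d^3M(y)\big(M(y)+\|\bp\|\big).
\]
On the ball of center $y$ and radius $1$, we have $\|D^j\psi\|\le d^jM(y)$ for
all $j\ge0$. By the Leibniz rule, $L(y)$ bounds the norms of $D^2f$ and $D^3f$
on this ball.

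Let $E(y)\subset\C^m$ be the complex subspace spanned by right singular vectors
of $J(y)$ for its $s$ largest singular values, ties being broken arbitrarily.
When $s=m$, which is the non-defective case, $E(y)=\C^m$. Let $\beta(y)$ be the
norm of the gradient at $y$ of the restriction of $f$ to $y+E(y)$, and let
$\sigma(y)$ be the least eigenvalue of its Hessian at $y$. We say that $y$
\emph{passes the test} if
\begin{equation}\label{eq:test}
\sigma(y)>0\qquad\text{and}\qquad8L(y)\beta(y)<\sigma(y)^2 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\bp$ be arbitrary and let $y$ pass the test. The Newton iterates $y^{(j)}$
for the restriction of $f$ to $y+E(y)$, with $y^{(0)}=y$, converge to a point
$y_*$, and
\[
\|y^{(j+1)}-y_*\|\le\frac{L(y)}{\sigma(y)}\|y^{(j)}-y_*\|^2,\qquad
\|y^{(j)}-y_*\|\le4^{-2^j}.
\]
Moreover, $y_*$ is a local minimum of $f$ on $\C^m$, $\rank J(y_*)=s$, and
$f(y_*)\le f(y)$.
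\end{lemma}
\begin{proof}
We omit the argument $y$ in $E,L,\beta,\sigma$. Since $\sigma\le L$, the number
$R=\sigma/(2L)$ is at most $\frac12$. Let $B$ be the closed ball of center $y$
and radius $R$ in $y+E$. On $B$, the Hessian of the restriction is at least
$\frac\sigma2I$. On the boundary of $B$, we thus have
$f-f(y)\ge-\beta R+\sigma R^2/4>0$. So the minimizer $y_*$ of $f$ on $B$ is
interior. By strong convexity, $\|y-y_*\|\le2\beta/\sigma<R/2$.

The ball of center $y_*$ and radius $R/2$ in $y+E$ is contained in $B$. For $z$
in this ball, Taylor's formula shows that the Newton iterate $z^+$ satisfies
\[
\|z^+-y_*\|\le\frac2\sigma\cdot\frac L2\|z-y_*\|^2\le\frac14\|z-y_*\|.
\]
Since $\frac L\sigma\|y-y_*\|\le\frac14$ and $\sigma\le L$, the two estimates
follow by induction.

As $E$ is a complex subspace, lemma~\ref{lem:AF} with $\lambda=0$ gives
$2\|J(y_*)\xi\|^2\ge\sigma\|\xi\|^2$ for $\xi\in E$. Hence $J(y_*)$ is injective
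on $E$ and has rank $s$. The map $\psi$ sends a neighborhood of $y_*$ in $\C^m$
onto a manifold $X'$ of dimension $s$, and its restriction to $y+E$ is a local
diffeomorphism to $X'$ at $y_*$. Therefore $\psi(y_*)$ is a local minimum of
$\phi|_{X'}$, and $y_*$ is a local minimum of $f$.
\end{proof}

\subsection{Global convergence}\label{ss:conv}

Algorithm~\ref{alg} combines the two preceding subsections.

\begin{algorithm}[ht]
\caption{Anchored Newton algorithm with trust region}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a tensor $\bp$, an anchor $q$ and an initial point $y_0$.
\STATE Set $y\leftarrow y_0$ and $\lambda\leftarrow1$.
\LOOP
\STATE 1. Starting with $\Delta=1$, update $y$ by trust-region steps for
$f_\lambda$ until it is $\lambda$-stable;
\STATE 2. If $y$ passes the test \eqref{eq:test}, leave the loop;
\STATE 3. Set $\lambda\leftarrow\lambda/2$.
\ENDLOOP
\STATE Run Newton's iteration from $y$ for the restriction of $f$ to $y+E(y)$.
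\STATE \textbf{Output:} its limit $y_*$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\psi:\C^m\to\C^N$ be a non-zero homogeneous polynomial map of degree at
least $2$, and let $Y\subsetneq X$ be a closed algebraic subset containing the
singular locus of $X$. There is a non-zero real polynomial $P$ on
$\C^N\times\C^m$ with the following property. If $P(\bp,q)\ne0$, then for
\emph{every} initial point $y_0\in\C^m$, algorithm~\ref{alg} leaves its loop
after finitely many steps, and its iterates converge quadratically to a regular
minimizer $y_*$. Moreover,
\[
f(y_*)\le f(y_0)+\tfrac12\|y_0-q\|^2 .
\]
\end{theorem}
\begin{proof}
Choose $P$ so that the conclusions of lemma~\ref{lem:morse} and
proposition~\ref{prop:landscape} hold when $P(\bp,q)\ne0$. Let
$\lambda_*(\bp,q)$ be the largest $\lambda'\in[0,1]$ such that every
$\lambda$-stable point with $0<\lambda<\lambda'$ passes the test, however ties
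are broken. We claim that $\lambda_*(\bp,q)>0$.

Otherwise, there are $\lambda_j\to0$ and points $y_j\in S_{\lambda_j}(\bp,q)$
which fail the test. By proposition~\ref{prop:landscape}, we may assume that
they converge to a regular minimizer $\bar y$. Since $J(\bar y)$ has exactly $s$
non-zero singular values, the spaces $E(y_j)$ converge to
$(\ker J(\bar y))^\perp$. On this space $\nabla^2f(\bar y)$ is positive
definite. Hence $\sigma(y_j)$ has a positive limit, while $\beta(y_j)\to0$ and
$L(y_j)$ is bounded. So $y_j$ passes the test for large $j$, a contradiction.

By lemma~\ref{lem:tr}, each pass through the loop takes finitely many steps. By
the claim, the loop ends at the latest with the first value
$\lambda<\lambda_*(\bp,q)$. By lemma~\ref{lem:test}, the Newton iterates then
converge quadratically to a local minimum $y_*$ of $f$ with $\rank J(y_*)=s$. It
is a regular minimizer by lemma~\ref{lem:morse}.

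Finally, the value $f_\lambda(y)$ increases neither in step 1 nor in step 3. If
$y$ is the point at which the loop ends, then
$f(y_*)\le f(y)\le f_\lambda(y)\le f_1(y_0)$.
\end{proof}

\begin{corollary}\label{cor:sta}
Let $n\ge2$, $d\ge3$ and $r\ge1$. For generic
$(\bp,q)\in\C[\x]_d\times\C^{n\times r}$ and every initial point,
algorithm~\ref{alg} applied to \textup{(STA)} converges quadratically to a local
minimum $y_*$ of $f$. Let $\bp_*=\psi_r(y_*)$.
\begin{enumerate}
\item If $r<r_g$, then $\bp_*$ has symmetric rank and border rank $r$. It is a
smooth point of $\Sec_r$, and a non-degenerate local minimum on $\Sec_r$ of the
squared distance to $\bp$. It is non-defective, except in the four cases
\eqref{eq:exc}, where $\Sigma_r^{\mathrm{reg}}$ is empty.
\item If $r\ge r_g$, then $\bp_*=\bp$. Thus $y_*$ is a global minimum and gives
a Waring decomposition of $\bp$ with $r$ terms.
\end{enumerate}
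\end{corollary}
\begin{proof}
For $r<r_g$, we take for $Y$ the union of the singular locus of $\Sec_r$ and of
$\Sec_{r-1}$, with $\Sec_0=\{0\}$. Outside the cases \eqref{eq:exc}, we have
$\rank J(y_*)=s=nr$. For $r\ge r_g$, we have $X=\C[\x]_d$, and the only critical
point of $\phi$ on $X$ is $\bp$.
\end{proof}

\begin{remark}
If the pair $(\bp,y_0)$ is generic, we can take $q=y_0$, and then
$f(y_*)\le f(y_0)$. Theorem~\ref{thm:main} applies in the same way to sums of
$r$ decomposable tensors without symmetry, with partial symmetry or with skew
symmetry, and to tensor networks, since their parametrizations are homogeneous.
The number $s$ is the rank of the Jacobian at a generic point. The restriction
to $y+E(y)$ removes the scaling ambiguities of these formats.
\end{remark}

We now return to the iteration RNE-N-TR of \cite{KKM}. It runs on the manifold
$\cN_r$ of the tuples $(w_i,u_i)_{1\le i\le r}$ of positive weights and unit
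vectors of $\C^n$, with the exact Riemannian Hessian. We need only the following
rules. The radius is at most $\Delta_{\max}=\frac12\|\bp\|_d$, and its initial
value is a positive continuous function of the initial point. The full Newton
step $\eta$ is tried whenever it lies in the trust region. If the ratio of the
actual to the predicted decrease exceeds $0.6$, this step is accepted and the
radius becomes $\min(2\|\eta\|,\Delta_{\max})$. We ignore the stopping
criterion.

\begin{proposition}\label{prop:rne}
Assume that $\dim\Sec_r=nr$. For generic $(\bp,q)$, there is $\lambda_1>0$ such
that, for every $\lambda$-stable point $[v_i]_{1\le i\le r}$ with
$\lambda<\lambda_1$, the vectors $v_i$ are non-zero and RNE-N-TR started at
$(\|v_i\|^d,v_i/\|v_i\|)_{1\le i\le r}$ converges quadratically to a
non-defective, non-degenerate local minimum.
\end{proposition}
\begin{proof}
At a regular minimizer, $J$ is injective, so that no column vanishes and
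$\nabla^2f$ is positive definite. The compact set $\cL(\bp,q)$ thus consists of
isolated critical points, and it is finite. The map
$(w_i,u_i)_i\mapsto[w_i^{1/d}u_i]_i$ is a diffeomorphism from $\cN_r$ onto the
set of matrices with non-zero columns, and it identifies the two objective
functions. Hence each point of $\cL(\bp,q)$ is a non-degenerate local minimum on
$\cN_r$.

The Riemannian Newton iteration converges quadratically from all points close
enough to a non-degenerate critical point \cite[Theorem 6.3.2]{AMS}. Near a
non-degenerate minimum, the gradient is $O(\|\eta\|)$, so that the error of the
model at the Newton step $\eta$ is $O(\|\eta\|^3)$. The predicted decrease is at
least a constant times $\|\eta\|^2$, and the next Newton step has norm
$O(\|\eta\|^2)$. If the initial point is close enough, it follows by induction
that all the Newton steps lie in the trust region and have a ratio larger than
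$0.6$. Then RNE-N-TR coincides with the Riemannian Newton iteration.

We have found a neighborhood of $\cL(\bp,q)$ on which the conclusion holds.
Since $S(\bp,q)$ is bounded, this neighborhood contains $S_\lambda(\bp,q)$ for
all small $\lambda$.
\end{proof}

\subsection{Random perturbations of an arbitrary tensor}

An arbitrary tensor becomes generic with probability one after a small random
complex perturbation. For a fixed format, the cost of the method is then
polynomial in the inverse of the size of the perturbation.

\begin{proposition}\label{prop:smoothed}
Given $\psi$ and $R\ge1$, there are $C,\kappa>0$ such that the following holds.
Let $\bar a\in\C^N\times\C^m$ and $y_0\in\C^m$ have norm at most $R$, and let
$0<\delta\le1$. Let $a=(\bp,q)$ be uniformly distributed in the ball of center
$\bar a$ and radius $\delta$. Then for every $T\ge1$, with probability at least
$1-C\delta^{-1}T^{-\kappa}$, algorithm~\ref{alg} leaves its loop after at most
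$T$ trust-region steps. After $j$ further Newton steps, it is then within
$4^{-2^j}$ of a regular minimizer for $\bp$.
\end{proposition}
\begin{proof}
The constants $C_i$ and $b$ below depend only on $\psi$ and $R$. The function
$\lambda_*$ of the proof of theorem~\ref{thm:main} is semialgebraic, and
$0<\lambda_*(a)\le1$ for generic $a$. It satisfies a non-trivial polynomial
relation $\sum_jc_j(a)\lambda_*(a)^j=0$. After division by a power of
$\lambda_*$, we may assume that $c_0$ is not the zero polynomial. Hence
\begin{equation}\label{eq:loj}
|c_0(a)|\le C_1\lambda_*(a)\qquad\text{for generic $a$ with }\|a\|\le R+1 .
\end{equation}
Multiplying $c_0$ by a real coordinate and changing $C_1$, we may assume in
\eqref{eq:loj} that its degree $D$ is positive.

All the values of $\lambda$ used by the algorithm are at least
$\lambda_*(a)/2$. In the loop, we have $f_\lambda(y)\le f_1(y_0)\le C_2$. The
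sublevel set $\{f_\lambda\le C_2\}$ lies in a ball of radius
$C_3\lambda^{-1/2}$ about the origin, so that lemma~\ref{lem:tr} applies with
$K=C_4\lambda^{-d}$. Summing over the values of $\lambda$, the number of
trust-region steps is at most $C_5\lambda_*(a)^{-b}$ for some $b>0$. If it
exceeds $T$, then $|c_0(a)|\le\tau:=C_6T^{-1/b}$ by \eqref{eq:loj}.

Choose a unit vector on which the homogeneous part of degree $D$ of $c_0$ does
not vanish. On every real line in this direction, $c_0$ is a polynomial of
degree $D$ with the same leading coefficient. Factoring it over $\C$, we see
that the set $\{|c_0|\le\tau\}$ has length at most $C_7\tau^{1/D}$ on each such
line. By Fubini's theorem, it has probability at most
$C_8\delta^{-1}\tau^{1/D}$. This proves the bound with $\kappa=1/(bD)$. The last
assertion follows from lemmas~\ref{lem:test} and~\ref{lem:morse}.
\end{proof}

\section{Examples}\label{sec:examples}

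The first example shows that RNE-N-TR has to be modified in order to reach a
local minimum from every initial point, even under the hypothesis
\eqref{eq:hyp}.

\begin{example}\label{ex:saddle}
Let $(d,n,r)=(3,2,1)$ and $\bp=x_1^3+x_2^3$, and take the initial tensor
$\bp_0=\frac14(x_1+x_2)^3$. We have $\|\bp-\bp_0\|_d^2=\frac32<2=\|\bp\|_d^2$.
Hence $0\notin B_0$, and \eqref{eq:hyp} holds because
$\Sigma_1^{\mathrm{reg}}=\Sec_1\setminus\{0\}$. The residual
$\bp-\bp_0=\frac34(x_1+x_2)(x_1-x_2)^2$ is orthogonal to the tangent space
$(x_1+x_2)^2\,\C[\x]_1$. So the gradient and the Newton step vanish, and
RNE-N-TR does not move. However, the squared distance from $\bp$ to the line
spanned by $(x_1\cos\alpha+x_2\sin\alpha)^3$ is
$2-(\cos^3\alpha+\sin^3\alpha)^2$, which has a strict local maximum at
$\alpha=\pi/4$. Thus $\bp_0$ is not a local minimum, and the convergence
statement of \cite{KKM} has to be understood as one about critical points.
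\end{example}

The next example shows that the genericity of the tensor and the use of complex
numbers are both needed, whatever the algorithm.

\begin{example}\label{ex:real}
Let $(d,n,r)=(3,2,2)$, so that $s=m=N=4$. A critical point with an invertible
Jacobian has zero residual. The tensor $x_1^2x_2$ has symmetric rank $3$
\cite[Proposition 5.6]{CGLM}, and therefore it has no regular minimizer.

For independent real linear forms $\ell_1,\ell_2$, the cubic
$\ell_1^3+\ell_2^3$ has the positive definite factor
$\ell_1^2-\ell_1\ell_2+\ell_2^2$. So a real binary cubic with three distinct
real roots is not a sum of two real cubes. For this open set of real tensors,
all the critical points of $f$ on $\R^{2\times2}$ have a singular Jacobian. The
real analogue of theorem~\ref{thm:main} is thus false.
\end{example}

The last example shows that the anchor cannot be arbitrary.

\begin{example}\label{ex:anchor}
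Let $d\ge3$ and let $q=[q',0]$ have a zero last column. The first and second
derivatives of $(v_r^t\x)^d$ vanish at $v_r=0$. Hence, if $y'$ is
$\lambda$-stable for the problem of rank $r-1$ with anchor $q'$, then $[y',0]$
is $\lambda$-stable for the problem of rank $r$ with anchor $q$. In the same
way, without regularization, each second order critical point in rank $r-1$
gives one in rank $r$. For $q=0$, the origin is even a strict local minimum of
$f_\lambda$, for all $\bp$ and all $\lambda>0$. The usual Tikhonov term thus
prevents divergence for generic $\bp$, by proposition~\ref{prop:bounded}, but it
does not prevent the loss of rank.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We proved that, for a generic complex tensor and a generic anchor, the stable
points of the regularized approximation problems remain bounded
(subsection~\ref{ss:bounded}) and accumulate only at regular minimizers
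(subsection~\ref{ss:limits}). In subsection~\ref{ss:conv}, we deduced a Newton
method which converges from every initial point to a local minimum, at a
quadratic final rate, without the regularity hypothesis of \cite{KKM}. It also
provides initial points from which RNE-N-TR provably converges, in every
non-defective rank.

For $r<r_g$, the minimum obtained need not be global. The constants of
proposition~\ref{prop:smoothed} are not explicit, and we claim no polynomial
bound in $n$, $d$ and $r$. The practical performance of the method has not been
tested here. It would be interesting to know whether theorem~\ref{thm:main}
holds for generic real tensors with complex iterates, and whether a descent
method without regularization has bounded iterates for almost all complex
tensors and initial points.

\appendix

\section{Proof of lemma~\ref{lem:arc}}\label{app}

A point $a$ belongs to $\cB$ if and only if, for every $\epsilon>0$, there are
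$\lambda\in(0,\min(\epsilon,1))$ and $y\in\cA_{a,\lambda}$ with
$\omega(y)<\epsilon$. Hence $\cB$ is semialgebraic. Assume that it has non-empty
interior.

The function $\mu(a,\lambda)=\inf\{\omega(y)\mid y\in\cA_{a,\lambda}\}$ is
semialgebraic. For $a\in\cB$, its limit as $\lambda\to0^+$ exists, and it is $0$
by the definition of $\cB$. Choose a semialgebraic selection
$z(a,\lambda)\in\cA_{a,\lambda}$ with
$\omega(z(a,\lambda))\le\mu(a,\lambda)+\lambda$. Then
$\omega(z(a,\lambda))\to0$ for each $a\in\cB$. It remains to find $U$, $e$ and
$t_0$ such that $z(a,t^e)$ is a Laurent family.

Each of the $2m$ real coordinates $z_i$ of $z$ satisfies an equation
$P_i(a,\lambda,z_i(a,\lambda))=0$, where $P_i(a,\lambda,\zeta)$ is a non-zero
square-free real polynomial, necessarily of positive degree in $\zeta$. Its
leading coefficient and its discriminant with respect to $\zeta$ are non-zero
polynomials in $(a,\lambda)$. Let $\Gamma$ be the product of all these
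polynomials and of a non-zero polynomial outside whose zero set $z$ is
continuous. Write $\Gamma=\lambda^j\Gamma_1$, where $\Gamma_1(\cdot,0)$ is not
identically zero, and choose an interior point $a_0$ of $\cB$ with
$\Gamma_1(a_0,0)\ne0$. There are an open ball $\tilde U\subset\C^\ell$ centered
at $a_0$ and $\epsilon\in(0,1)$ such that $U=\tilde U\cap\R^\ell$ is contained
in $\cB$, and $\Gamma_1$ has no zero on the closure of
$\tilde U\times\{\lambda\in\C\mid|\lambda|<\epsilon\}$.

Over $\tilde U\times\{0<|\lambda|<\epsilon\}$, the roots of $P_i$ are simple and
form a finite unramified covering. The fundamental group of the base is
generated by a loop around $\lambda=0$. Let $e=(\max_i\deg_\zeta P_i)!$ and
$t_0=\epsilon^{1/e}$. After the substitution $\lambda=t^e$, all these coverings
are trivial. The roots of $P_i$ are then holomorphic functions on
$\tilde U\times\{0<|t|<t_0\}$, with distinct values at every point.

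The leading coefficient of $P_i$ is the product of a power of $\lambda$ and a
divisor of $\Gamma_1$, and this divisor is bounded away from zero on our domain.
The other coefficients are bounded there. Hence the roots are bounded by a
constant times $|t|^{-k}$ for some integer $k\ge0$. By Riemann's extension
theorem, their products by $t^k$ extend holomorphically to
$\tilde U\times\{|t|<t_0\}$.

On the connected set $U\times(0,t_0)$, the function $z_i(a,t^e)$ is continuous,
so that it coincides with one of these roots. The extension of $t^kz_i(a,t^e)$
is real on $U\times(0,t_0)$, hence on $U\times(-t_0,t_0)$ by analyticity. Thus
$y(a,t)=z(a,t^e)$ belongs to $t^{-k}\cO$ and has the required properties.
\hfill$\square$

\end{document}
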